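# Entropy (l, α)-Diversity Without Relaxing Privacy: A Polylogarithmic Diameter Guarantee for a Fixed Number of Categories

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Li and Wang introduced the distinct, entropy and recursive (l, α)-diversity models and enforced them with a heuristic. We give algorithms with guarantees when information loss is the largest diameter of a QI-group in an arbitrary metric. For n tuples and one sensitive attribute with m categories, we compute an entropy (l, α)-diverse partition whose loss is within a factor $(m\log n)^{O(m^2)}$ of the optimum, in deterministic time $n^{O(m)}$. For fixed m, this is a polynomial-time polylogarithmic approximation in which every group meets the privacy requirement exactly. The result extends to closeness in Kullback–Leibler divergence. For recursive (c, l, α)-diversity with fixed rational c and fixed l, we obtain a constant factor for any m. With two sensitive attributes of five categories each, by contrast, the entropy problem is NP-hard to approximate within $n^{1/2-\gamma}$ for every $\gamma>0$.

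## 1 Introduction

A data holder usually protects a table by dividing its tuples into QI-groups and publishing only a coarse description of the quasi-identifier (QI) values in each group. The k-anonymity model [20] asks for large groups. A large group can still reveal a sensitive value, so l-diversity [14] also asks for variety inside each group.

Sun, Li and Wang [19] observed that different values may be equally revealing. They sorted the values into weighted categories and defined three enhanced models. They studied the hardness of optimal anonymization, proposed a top-down heuristic, and left multiple sensitive attributes for future work. We ask whether their models can be enforced efficiently with provably small information loss.

### 1.1 Motivation

We measure loss by the largest group diameter, following the clustering approach of [1, 11]. The three models behave differently under this measure.

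**Distinct principle:** A valid group stays valid when arbitrary tuples are added to it. A constant factor follows easily (Lemma 2).

**Recursive principle:** Adding tuples can spoil a group. However, the requirement is a strict inequality between integer counts. A union of many valid groups therefore has enough room to round a linear program.

**Entropy principle:** A union of many valid groups may have no room at all. Rounding methods such as [4] change each count by up to one, which can push a group below the threshold. Tree embeddings handle exact requirements [6], but they control only the average distance. To our knowledge, no polynomial-time algorithm with a subpolynomial ratio was known for this principle and objective, even for fixed m.

Our main result is such an algorithm for fixed m. Its main difficulty is that each category can be shifted only through the parts of the space where it occurs. This gives m different flow networks, coupled by a nonlinear integer constraint.

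We replace these networks by a single one and solve the resulting problem exactly. The replacement causes errors, but only where the frequency of some category changes. Entropy is strictly concave, so mixing data from the two sides of such a change creates slack. A minimum cut bounds the errors, and the corresponding maximum flow supplies the slack that pays for them.

## 2 Preliminaries

Let T be a table with $n\ge4$ tuples. The QI values define a rational distance d, which is symmetric and satisfies the triangle inequality. Different tuples may be at distance zero. The sensitive values are divided into m categories, each with a nonnegative weight.

For $G\subseteq T$, the *histogram* $b(G)$ lists the number of tuples of G in each category. We write $|x|=\sum_i x_i$, and log has base 2.

**Definition 1 (the three models [19]).** A group is *distinct (l, α)-diverse* if it has at least l different sensitive values and total weight at least α. Such a group is

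- *entropy (l, α)-diverse* if its category distribution has entropy at least $\ln l$;
- *recursive (c, l, α)-diverse* if its category counts $r_1\ge\dots\ge r_m$ satisfy $r_1<c(r_l+\dots+r_m)$.

**Definition 2 (cost).** The *cost* of a partition is the largest diameter of a group. OPT is the least cost of a partition whose groups all meet the requirement under discussion.

All our requirements are preserved by disjoint unions. A valid partition therefore exists exactly when T itself is valid, which we assume.

**Definition 3 (safe vector).** Fix rationals $l_1,\dots,l_m\in[1/n,n]$. For $x\in\mathbb R_{\ge0}^m$, put

$$\varphi(x)=\sum_{i:\,x_i>0}x_i\ln\frac{|x|}{l_ix_i}.$$

The vector x is *safe* if $\varphi(x)\ge0$. A group is safe if its histogram is.

When every $l_i=l$, safety is the entropy condition. For integer x, it is tested exactly by comparing $|x|^{|x|}$ with $\prod_i(l_ix_i)^{x_i}$. Put $\lambda=3\lceil\log n\rceil+m+2$.

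**Lemma 1.**

(a) The function φ is positively homogeneous, and $\varphi(y+z)\ge\varphi(y)+\varphi(z)$.

(b) If $|y|,|z|\le n$, then $|\varphi(y)-\varphi(z)|\le\lambda(\|y-z\|_1+1)$.

(c) Let y and z be safe and nonzero. If some category has frequency δ in y and at most $3\delta/4$ in z, then $\varphi(y+z)\ge\delta\min(|y|,|z|)/120$.

**Proof:** Let p, q, r be the distributions of y, z, y+z. Then

$$\varphi(y+z)-\varphi(y)-\varphi(z)=|y|\,\mathrm{KL}(p\|r)+|z|\,\mathrm{KL}(q\|r).$$

This gives (a), since homogeneity is immediate. As $\mathrm{KL}(p\|r)\ge\sum_i(\sqrt{p_i}-\sqrt{r_i})^2$, the right side is at least $\min(|y|,|z|)(\sqrt{p_i}-\sqrt{q_i})^2/2$ for each i. This gives (c).

For (b), write $\varphi(x)=|x|\ln|x|-\sum x_i\ln x_i-\sum x_i\ln l_i$. On $[0,n]$ we have $|u\ln u-v\ln v|\le(1+\ln n)|u-v|+1/e$. ■

We use three published results. Each construction takes deterministic polynomial time.

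- **Sparse covers [2].** There are at most n subsets of T, each of diameter $O(\log n)$, such that every ball of radius 1 lies in one of them and every tuple lies in at most $\nu=O(\log n)$ of them.
- **Räcke trees [16, 10].** In a multigraph with at most 2n vertices, let $\mathrm{cap}(A)$ count the edges leaving A. There are an integer $R=O(\log^3n)$, depending only on n, and a laminar family $\mathcal L$ containing all singletons and connected components, with the following property. If $|\sum_{v\in A}y(v)|\le\mathrm{cap}(A)$ for all $A\in\mathcal L$, then y is the net inflow of a flow carrying at most R on each edge.
- **Allocation [5].** Suppose items can be divided fractionally so that every agent receives additive value at least V, and no item is worth more than K to any agent. Then some allocation of whole items gives every agent at least $V-K$.

## 3 Approximability of the (l, α)-diversity models

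Running times omit factors polynomial in the bit length of the input.

**Theorem 1.** *Suppose there is one sensitive attribute with m categories, and every group must be safe and distinct (l, α)-diverse. A valid partition of cost at most $(m\log n)^{O(m^2)}\cdot\mathrm{OPT}$ can be computed deterministically in time $n^{O(m)}$.*

**Corollary 1.** *These bounds hold for entropy (l, α)-diversity, with l, α and the weights part of the input. They also hold for the requirement $\mathrm{KL}(p\|q)\le\ln\theta$, where p and q are the category distributions of the group and of T, and $\theta\in[1,n]$ is rational.*

**Proof:** For the first statement, take $l_i=l$. For the second, discard unused categories and take $l_i=1/(\theta q_i)$, $l=1$ and $\alpha=0$. ■

**Theorem 2.** *Let $c=c_1/c_2$ with positive integers $c_1,c_2$. For one sensitive attribute and any m, recursive (c, l, α)-diversity has a deterministic polynomial-time $O(c_1l+c_2)$-approximation.*

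Theorems 1 and 2 are proved in Section 4. We first show that the restriction to one attribute in Theorem 1 is necessary.

**Theorem 3.** *Suppose there are two sensitive attributes with five categories each, and every group must be entropy (4, 0)-diverse in each attribute separately. For every $\gamma>0$, approximating OPT within $n^{1/2-\gamma}$ is NP-hard.*

**Proof:** We reduce from the following NP-complete problem [8].

*3-Dimensional Matching:* Given disjoint sets $E_1,E_2,E_3$ of equal size and $s\ge|E_1|$ triples in $E_1\times E_2\times E_3$, can some of the triples cover every element exactly once?

Take $l_i=4$, one value per category, and an integer $t\ge3$. A histogram supported on categories 1 to 4 is safe exactly when these four counts are equal.

Put $z(N,M)=(N,N,N,N+M,1)$. For $N\ge1$, let $M(N)$ be the largest integer M for which $z(N,M)$ is safe. Both $z(1,0)$ and $z(1,1)$ are safe. By Lemma 1(a), $M(N)$ is therefore positive and nondecreasing, and $z(N,M(N)-1)$ is safe.

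With $\ell=4N+M$, Pinsker's inequality gives $\varphi(z(N,M))\le\ln(\ell+1)-M^2/\ell$. Hence $M(N)=O(\sqrt{N\log(2N)})$. Searching $N=1,1+2t,1+4t,\dots$, we thus find $N=O(t^2\log t)$ with $M(N+2t)=M(N)$. Call this common value M.

A tuple has *type* (i, j) if its two categories are i and j. Let $\pi_0$ be the identity on {1,2,3,4}. For $1\le j\le4$, let $\pi_j$ fix j and permute the other three numbers cyclically. The *block* $P_j$ consists of four tuples, of types $(i,\pi_j(i))$.

Build a graph with the following nodes.

- Each element of $E_j$ has a node holding one tuple of type (j, j).
- Each triple v has an empty central node and a *store*. The store holds N blocks $P_0$, another M tuples of type (4,4), and one tuple of type (5,5).
- Four arms leave the central node of v. Arm $j\le3$ ends at the element of v in $E_j$, and arm 4 ends at its store. Each arm is a path with interior positions $1,\dots,4t$, numbered from the center. On arm j, the first 2t positions hold one block $P_0$ each, and the others hold one block $P_j$ each.

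Use the shortest-path distance, truncated at t. The whole table is valid, since $|E_1|$ stores can each give up one (4,4) tuple to complete the element tuples to blocks. We show that a matching gives $\mathrm{OPT}\le2$, and that $\mathrm{OPT}<t$ gives a matching.

"⇐" On arm j of each chosen triple, let the end node and every interior position pass one (j, j) tuple one step toward the center. Group the tuples by their new nodes. Each nonempty group is a block or has both histograms equal to $z(N,M)$ or to $z(N,M-1)$. The cost is at most 2.

"⇒" Take a valid partition of cost less than t. Cut every arm after position t and after position 3t. This divides the graph into central, middle and end regions. A group meeting two regions lies within positions $1,\dots,2t$ or within positions $2t+1,\dots,4t$ of a single arm. Assign each group to a region that it meets. The tuples assigned to each region are then safe in both attributes.

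Fix arm j of a triple v. Let $u_i$ be the net number of (i, i) tuples that this assignment moves inward across the inner cut. Let $w_i$ be the net number of $(i,\pi_j(i))$ tuples moved inward across the outer cut, so that $|w_i|\le t$.

In the middle region, both $w_i-u_i$ and $w_i-u_{\pi_j(i)}$ must be independent of i. Taking $i=j$ shows that the two constants agree. Hence u and w are each constant on the indices $i\ne j$, and for those indices

$$u_j-u_i=w_j-w_i=:a(v,j).$$

The central region forces $a(v,1)=\dots=a(v,4)=:a_v$. The end region of an element e forces $\sum_{v\ni e}a_v=1$.

The end region of the store has first histogram $z(N',M-a_v)$ with $N'\le N+2t$. This vector is safe, so $z(N+2t,M-a_v)$ is safe, and therefore $a_v\ge0$. The triples with $a_v=1$ form a matching.

Finally, $n=O(st^2\log t)$. If t is a sufficiently large fixed power of s, the gap $t/2$ exceeds $n^{1/2-\gamma}$. ■

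## 4 The anonymization algorithms

If OPT = 0, the classes of tuples at distance zero form an optimal partition. Otherwise we try every positive distance as the unit of length and keep the best valid output. We may therefore assume OPT = 1. Fix an optimal partition.

**Lemma 2.** *The groups of any partition of cost Δ can be merged into distinct (l, α)-diverse groups of diameter at most $4\Delta+4$.*

**Proof:** Choose a maximal set of centers at pairwise distances greater than $\Delta+2$. Give each center all groups that meet its unit ball. No group meets two of these balls. Give every other group to a center within $\Delta+2$ of one of its tuples. Each merged group contains the unit ball of its center, and hence contains an optimal group. ■

Applied to singletons, Lemma 2 handles the distinct model. For Theorem 1, it leaves only the safety requirement. The number of centers is at most the number of optimal groups, so Theorems 1 and 2 also hold under an upper bound on the number of groups.

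We use the parameters

$$\Gamma=500m\lambda,\quad Q=\Gamma^{m+3},\quad K=\Gamma Q,\quad\Lambda=\Gamma K,\quad\varepsilon=\frac1{(R+1)\Lambda}.$$

**Algorithm 1: Entropy anonymization**

1. Build a network of cells and hubs (Section 4.1).
2. Compute minimum cuts. By dynamic programming, choose safe histograms that are realizable up to errors at the hubs (Section 4.2).
3. Mix these histograms to create slack (Section 4.3).
4. Pay for the errors and assign the tuples (Section 4.4).
5. Apply Lemma 2.

### 4.1 Building the network

A *boundary tuple* of a set is a member within distance 1 of a nonmember.

**Lemma 3.** *For $0<\eta<1$, one can partition T in polynomial time into tiles of diameter $(m\log n/\eta)^{O(1)}$ such that, in every tile and category, at most an η fraction of the tuples are boundary tuples.*

**Proof:** Put $\beta=\eta/(4\lceil\log n\rceil+4)$ and $W=\lceil m(1+2\ln n/\beta)\rceil+1$. A nondecreasing count can grow by a factor greater than $1+\beta$ at most $1+2\ln n/\beta$ times. Among any $W+1$ nested sets, some two consecutive ones therefore have counts within a factor $1+\beta$ in every category. Call such sets *close*.

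*Carving.* In step v, pick a remaining tuple z. Let $B_j$ consist of the remaining tuples within $2jW$ of z, and choose $j<W$ with $B_j$ and $B_{j+1}$ close. Call $I_v=B_j$ the interior and $B_{j+1}\setminus B_j$ the ring. Remove the part $P_v$ consisting of the remaining tuples within $(2j+1)W$ of z.

Let Z be the union of all rings. If tuples of different parts are within distance W, both lie in the ring of the earlier part.

*Peeling.* For $0\le j\le W$, let $C^j=\{y\in P_v:d(y,T\setminus P_v)>j\}$. Choose j with $C^j$ and $C^{j+1}$ close, and call $C_v=C^j$ the core. It contains $P_v\setminus Z$. Its boundary tuples lie outside $C^{j+1}$, so they form at most a β fraction of each category.

*Absorbing.* Fix a category and count only its tuples. Let $Z_v$ consist of those whose first ring is that of step v. Then $|Z_v|\le\beta|I_v|$. Call v *solid* if at least half of $I_v$ lies outside Z. For solid v we have $|Z_v|\le2\beta|C_v|$.

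If v is not solid, $I_v$ contains at least $2|Z_v|$ tuples of earlier rings. Give each member of $Z_v$ two private children among them. The interiors are disjoint, so this defines a binary forest on Z. Each leaf belongs to $Z_u$ for a solid u.

Every node has a leaf at most $\log n$ generations below it. For each tuple outside the cores, choose such a leaf and add the tuple to the corresponding core $C_u$. The tuple is within $O(W^2\log n)$ of that core. Each leaf is chosen at most $\log n+1$ times. The enlarged core therefore has at most $(\beta+2\beta(\log n+1))|C_u|\le\eta|C_u|$ boundary tuples in this category.

Do this for every category. The nonempty enlarged cores are the tiles. ■

Call a nonempty set *regular* if each of its category counts is either 0 or at least Λ.

**Lemma 4.** *One can construct in polynomial time a bipartite multigraph with at most 2n vertices, called cells and hubs, with the following properties. Every tuple is owned by exactly one vertex. Write $b(v)$ for the histogram owned by v. For a cell σ, write $|\sigma|=|b(\sigma)|$ and $p_i(\sigma)=b_i(\sigma)/|\sigma|$.*

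(a) *Each vertex is located at a tuple. Its own tuples and its neighbors are within distance $D=(m\log n)^{O(m^2)}$.*

(b) *Every cell σ is regular and has degree at most $\varepsilon|\sigma|$.*

(c) *The optimal groups can be assigned to vertices so that tuples pass only from cells to adjacent hubs. Each cell keeps at least 99% of each category. If $a>0$ tuples of category i pass from σ to h, then at least $2a/p_i(\sigma)$ edges join σ to h.*

**Proof:** Take a sparse cover, and apply Lemma 3 with $\eta=\varepsilon/(3m\nu)$. We fuse the tiles into larger *pieces*, starting with one piece per tile. Two pieces are adjacent if they meet a common cover set. The *length* of a piece is its number of tiles. Its *rank* is the number of categories with count at least Λ.

A path of irregular pieces is *fusible* if its union has larger rank than each of its members. For every two irregular pieces, inspect one shortest path between them through irregular pieces, if there is one. If some inspected path has a fusible subpath, fuse a minimal such subpath and start again. There are fewer than n fusions.

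Put $L_k=(3m\Lambda)^k$. We claim that a piece of rank k always has length at most $L_k$. While this invariant holds, we have:

(∗) A path of irregular pieces of ranks at most k with no fusible subpath has total length at most $2m\Lambda L_k$.

We prove (∗) by induction on k. We may assume that some member has rank k, so the union also has rank k. Each member of rank k is irregular, and so contains a tuple from a category whose count in the union is below Λ. There are thus fewer than $m\Lambda$ such members. They split the path into at most $m\Lambda$ subpaths of smaller ranks. The total length is at most $m\Lambda(L_k+2m\Lambda L_{k-1})\le2m\Lambda L_k$.

A minimal fusible path whose union has rank k now has length at most $2m\Lambda L_{k-1}+L_{k-1}\le L_k$. This preserves the invariant. At termination, (∗) also bounds the diameter of every connected component of irregular pieces.

The regular pieces become cells. Each component of irregular pieces becomes a hub, which owns its tuples and represents all cover sets meeting it. Each remaining cover set is represented by a new hub that owns nothing.

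Let $a_i(\sigma,h)$ count the boundary tuples of σ in category i that lie in cover sets represented by h. Join σ to h by $\sum_i\lceil2a_i(\sigma,h)/p_i(\sigma)\rceil$ edges, summing over the categories present in σ. Property (a) follows from the length bounds and $\Lambda=\Gamma^{m+5}$. Unions inherit the boundary bound of Lemma 3. The degree of σ is therefore at most $3m\nu\eta|\sigma|=\varepsilon|\sigma|$, which proves (b).

For (c), leave each optimal group that lies inside a cell in that cell. Assign every other optimal group to the hub of a cover set containing it. Each tuple of such a group is either owned by that hub already or is a boundary tuple of a cell. ■

### 4.2 One dynamic program for all categories

Fix a category i. A *level* is a number $\rho=2^{-j}$ with $0\le j\le\lceil\log n\rceil$. There are at most λ levels.

For each level ρ, form a graph $H_\rho$. Its nodes are the cells that contain category i or have $|\sigma|\ge K/\rho$. Two nodes are adjacent if they share a hub. The *sources* are the nodes with $p_i\ge\rho$, and the *sinks* are those with $p_i\le\rho/2$. Node σ has capacity

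$$\kappa(\sigma)=\lceil\rho|\sigma|/K\rceil.$$

Compute a minimum-capacity node set $C_\rho$ meeting all source–sink paths, and a maximum family of such paths respecting the capacities. Trim the paths so that no interior node is a source or a sink. We call them *flow paths*. By Menger's theorem, each meets $C_\rho$ exactly once, and each $z\in C_\rho$ lies on exactly $\kappa(z)$ of them.

Let $A_\rho$ consist of all sources and all nodes reachable from a source in $H_\rho-C_\rho$. It contains no sink. The *scale* $\omega_i(\sigma)$ is the largest ρ with $\sigma\in A_\rho$, or 0 if there is none. Thus $\omega_i(\sigma)=0$ when $p_i(\sigma)=0$, and otherwise

$$p_i(\sigma)/2<\omega_i(\sigma)<2p_i(\sigma).\tag{1}$$

Write $\sigma_e$ for the cell on an edge e. For a hub h, let $\omega_i(h)$ be a median of the values $\omega_i(\sigma_e)$ on its edges, or 0 if it has no edges. Put

$$\mu_i(h)=\sum_{e\ni h}|\omega_i(\sigma_e)-\omega_i(h)|,$$

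and put $\mu_i=0$ at cells.

**Lemma 5.** *In time $n^{O(m)}$ one can find safe integer vectors $x(v)$ and real flows $f_1,\dots,f_m$ with the following properties. At cells, $0.99\,b(\sigma)\le x(\sigma)\le b(\sigma)$. On edges, $|f_i(e)|\le R\,\omega_i(\sigma_e)$. At every vertex,*

$$x_i(v)=b_i(v)+(\text{net inflow of }f_i\text{ at }v)+\mathrm{err}_i(v),\qquad|\mathrm{err}_i(v)|\le(R+1)\mu_i(v).$$

**Proof:** Let $\mathcal L$ be the laminar family of the network. We search for integer vectors $x(v)$ and $y(v)$ such that:

1. $x(v)$ is safe, $|x(v)|\le n$, and the stated bounds hold at cells;
2. $|x_i(v)-b_i(v)-\omega_i(v)y_i(v)|\le\mu_i(v)$ for all v and i;
3. $|\sum_{v\in A}y_i(v)|\le\mathrm{cap}(A)$ for all $A\in\mathcal L$ and all i.

A solution exists. Take x from the assignment in Lemma 4(c), and divide each amount of category i passing from σ to h by $\omega_i(\sigma)$. The result is an integer, and by (1) it is at most the number of edges between σ and h. We obtain an integer flow carrying at most 1 per edge. Its net inflow $y_i$ satisfies conditions 2 and 3.

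The degrees sum to at most $2\varepsilon n\le n$, so all partial sums of the $y(v)$ lie in $[-n,n]^m$. For each singleton, enumerate the permitted pairs (x, y). For each larger $A\in\mathcal L$, compute the attainable sums of y by combining its children one at a time, and discard the sums that violate condition 3. This finds a solution in time $n^{O(m)}$.

By the Räcke property, $y_i$ is the net inflow of a flow $F_i$ with $|F_i(e)|\le R$. Put $f_i(e)=\omega_i(\sigma_e)F_i(e)$. Its net inflow at v differs from $\omega_i(v)y_i(v)$ by at most $R\mu_i(v)$. ■

Errors occur only at hubs, and we now distribute them. Sort the edges of a hub h by $\omega_i(\sigma_e)$. Match the first with the last, the second with the second last, and so on. Each match of unequal scales gives a *pair* (σ, τ) of cells with $\omega_i(\sigma)>\omega_i(\tau)$. We call σ its *high end*, τ its *low end*, and $\omega_i(\sigma)$ its *weight*.

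The scale differences of these pairs sum to $\mu_i(h)$. We can therefore split $\mathrm{err}_i(h)$ among them so that each receives, in absolute value, at most $R+1$ times its weight. By (1) and the degree bound,

$$\text{the pairs with high end }\sigma\text{ have total weight at most }2\varepsilon b_i(\sigma).\tag{2}$$

A pair of weight ρ has $\sigma\in A_\rho$ and $\tau\notin A_\rho$. It is of one of two kinds.

**Cut pairs:** Here τ is a node of $H_\rho$, so σ or τ lies in $C_\rho$. Assign the pair to such an end z. The errors of the pairs assigned to z at this level have total absolute value at most $(R+1)\rho\varepsilon|z|\le\kappa(z)$. Split each equally among the $\kappa(z)$ flow paths through z. Each flow path receives total absolute error at most 1.

**Border pairs:** Here τ lacks category i, and $\rho|\tau|<K$. Since τ has an edge, $|\tau|\ge1/\varepsilon$, and so $\rho<1/(R+1)$.

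To organize the border pairs, join two cells containing category i whenever they are within 4D. Call the connected components *i-components*. Order each one so that consecutive cells are within 12D. This is possible because the cube of a connected graph has a Hamiltonian path (see [11, Lemma 6]).

List the border pairs of each i-component in the order of their high ends. Divide the list greedily into *batches* of weight in $[1/(R+1),2/(R+1))$ and a lighter *remainder*. A batch has total absolute error below 2, and the remainder has total absolute error below 1.

The *run* of a batch is the interval of cells from its first high end to its last. Apart from at most two, the batches whose runs contain σ consist entirely of pairs with high end σ. By (2),

$$\sigma\text{ lies on at most }2+2b_i(\sigma)/\Lambda\le4b_i(\sigma)/\Lambda\text{ runs for category }i.\tag{3}$$

### 4.3 Creating slack

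A *move* sends a real amount of one category from one vertex to another. It is *charged* to a cell within 12D of both vertices. Moves are only bookkeeping, and tuples will be assigned at the end.

Put $q(\sigma)=x(\sigma)/|x(\sigma)|$, so that $0.99p_i(\sigma)\le q_i(\sigma)\le p_i(\sigma)/0.99$. A *packet* is a nonnegative real vector with $\varphi\ge\Gamma^2$. A *chain* is a sequence of distinct cells in which consecutive cells are within 12D.

**Lemma 6 (swap).** *Suppose some frequency $p_i$ equals $\rho>0$ at the first cell of a chain and is at most $\rho/2$ at the last. Put $S=Q/\rho$. One can find two distinct cells σ, σ′ of the chain and an integer vector Δ such that*

$$2Sq(\sigma)+\Delta\quad\text{and}\quad2Sq(\sigma')-\Delta$$

*are packets. The transfer of Δ can be made by moves that charge at most $10Sp_j(\tau)$ of each category j to each cell τ of the chain.*

We call S the *size* of the swap, and σ and σ′ its *sites*.

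**Proof:** Put $\delta_k=\rho/\Gamma^k$. We choose the sites, an index $k\le m$, and a set I of categories.

*Case 1: for two consecutive cells, some frequency is at least $\delta_m$ in one and at most half as large in the other.* Use these two cells, take $k=m$, and let I contain all categories.

*Case 2: there are no such cells.* Let $n_k$ be the largest number of categories with frequency at least $\delta_k$ in a single cell of the chain. Since $1\le n_0\le\dots\le n_m\le m$, we have $n_k=n_{k+1}$ for some $k<m$. Choose σ attaining $n_k$, and let I be the corresponding set of categories.

If a cell has all its I-frequencies within a factor 3 of those of σ, then they are all at least $\delta_{k+1}$. Its other frequencies are then below $\delta_{k+1}$, by the choice of k.

Some cell must differ from σ by a factor at least $\sqrt2$ in an I-frequency. Otherwise the first cell would show that $i\in I$, and $p_i$ could not vary by a factor 2. Let σ′ be such a cell nearest to σ along the chain. Since Case 1 fails, every cell from σ to σ′ has its I-frequencies within a factor $2\sqrt2<3$ of those of σ.

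In both cases, some frequency $p_j$ differs between the sites by a factor at least $\sqrt2$, and its larger value is at least $\delta_k$. The corresponding values of $q_j$ have ratio at most 3/4. By Lemma 1(c), the vector $y=Sq(\sigma)+Sq(\sigma')$ has $\varphi(y)\ge S\delta_k/125$.

For $j\in I$, let $\Delta_j$ be $S(q_j(\sigma')-q_j(\sigma))$ rounded toward zero. Let the other coordinates be zero. Both proposed packets are nonnegative and lie within $\ell_1$-distance $m+2mS\delta_k/\Gamma$ of y. Their norms are at most $3S\le n$, because $\rho\ge\Lambda/n$. Since $S\delta_k\ge\Gamma^3$, Lemma 1(b) shows that each has

$$\varphi\ge S\delta_k/250-\lambda(m+1)\ge\Gamma^2.$$

Send each coordinate along the chain, charging each step to its sender. In Case 1 the amount is at most $Sq_j$ of the sender. In Case 2 the factor-3 bound gives the stated charge. ■

We perform one swap on every flow path of every category and level. The path opens an *account* at a site other than its last cell. The errors of the path will later be debited there.

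Batches need more care, because their low ends may be too small for a swap.

**Choosing donors.** Consider the batches of all categories together. The *value* of a cell τ to a batch is $|\tau|$ times the largest weight of a pair (σ, τ) in the batch, or 0 if there is no such pair. The maximizing σ is the *anchor* of τ. All values are below K.

The cell τ is the low end of at most $m\varepsilon|\tau|$ border pairs. Give each of these pairs a fraction $1/(m\varepsilon|\tau|)$ of τ. Every batch then receives value at least $\Lambda/m\ge2K$. By the allocation theorem, we can give the batches disjoint sets of cells, called *donors*, of value at least K. Discard donors until each batch has value in $[K,2K)$.

For a batch of category i, let ρ now denote the largest value of $p_i$ on its run. There are three types of batches.

**Type A: some cell of the run has $p_i\le\rho/2$.** Perform a swap of size $Q/\rho$ on the run, and open the batch's account at a site.

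If the batch is not of type A, the weights of its pairs lie in $(\rho/4,2\rho)$. Hence

$$\frac K{2\rho}<\sum_{\text{donors }\tau}|\tau|<\frac{8K}\rho,\qquad|\sigma|\ge\frac\Lambda\rho\ \text{ for every }\sigma\text{ on the run}.\tag{4}$$

**Type B: the batch is not of type A, and $p_j(\sigma)\le p_j(\tau)/2$ for some donor τ, some category j present in τ, and some σ on the run.** Perform a swap on the chain from τ through its anchor to σ. Its size is $Q/p_j(\tau)\le Q|\tau|/\Lambda\le K/\rho$. Open the account at a site on the run.

**Type C: all other batches.** First perform all the swaps above and *mark* their sites. Then process the batches of type C in decreasing order of ρ, as follows.

- If some donor is marked, draw a *link* from one such donor to its anchor. Mark the anchor and open the account there.
- Otherwise perform a *collection*. Choose a site σ on the run, mark it, and open the account there. Send the entire vector $x(\tau)$ of every donor through its anchor and along the run to σ. This empties the donors.

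We give a collection the size $S=K/\rho$. The vector $Sq(\sigma)+\sum_\tau x(\tau)$ is a packet. Indeed, the donors lack category i, so (4) and Lemma 1(c) give $\varphi\ge K/500\ge\Gamma^2$.

Charge each step of a collection to its sender. A donor is charged at most its own histogram. The batch is not of type B, so (4) shows that a cell σ′ of the run is charged at most $16Sp_j(\sigma')$ in each category j.

An emptied cell is never marked. It was unmarked when it was emptied. By (4), any type C run containing it belongs to a batch with larger ρ, which has already been processed.

**Lemma 7.** *Let $x'(v)$ be the vectors after all swaps and collections.*

(a) *They are nonnegative integer vectors, and hubs are unchanged. At a cell that is not emptied, $x'(\sigma)$ is the sum of its packets and a multiple $\theta x(\sigma)$ with $\theta\ge1/2$.*

(b) *These operations charge at most $2b_j(\sigma)$ of category j to σ.*

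(c) *For category i, at most $b_i(\sigma)/100$ runs and flow paths contain σ, not counting flow paths that end at σ.*

**Proof:** We bound the total size of the operations whose chain or run contains σ.

Consider a flow path at level ρ whose first cell has frequency $\rho'\ge\rho$. Every cell σ on it has $|\sigma|\ge K/\rho'$. This follows from regularity if σ contains the category, and from the definition of $H_\rho$ otherwise. The swap therefore has size at most $\min(Q/\rho,Q|\sigma|/K)$. At most $\rho|\sigma|/K+1$ paths of this level and category contain σ, so they contribute at most $2|\sigma|/\Gamma$. All levels and categories together contribute at most $|\sigma|/250$.

The operation of a batch of category i has size at most $K/p_i(\sigma)$ for every σ on its run. By (3), all runs contribute at most $4m|\sigma|/\Gamma\le|\sigma|/125$. As a donor, σ takes part in at most one further swap, of size at most $|\sigma|/\Gamma^2$.

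The total is at most $|\sigma|/50$. An operation of size S uses at most $2Sq(\sigma)$ to form a packet at σ, and all transfers are integral. This proves (a). The total charge is at most $(16/50+1)b_j(\sigma)$, which proves (b).

If σ lies on a flow path at level ρ and is not its last cell, then $p_i(\sigma)>\rho/2$, so $\kappa(\sigma)\le3b_i(\sigma)/K$. Summing over the levels and adding (3) proves (c). ■

### 4.4 Paying for the errors

We supply each hub with its errors by moves from the accounts. A negative amount is moved in the opposite direction.

- For an error given to a flow path, start at the account. Follow the path to its cut node, or to the preceding cell if the cut node is last. Then step to the hub of the pair.
- For an error in a batch, follow the run from the account to the high end of the pair. Then step to the hub.
- Serve the remainder of an i-component in the same way, along the order of the component. Use any category-i account in the component, or an arbitrary fixed cell of it if there is no such account.

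Charge each last step to the high end of its pair. Charge every other step to its end farther from the start of the route.

If an i-component has no category-i account, the net debit at the arbitrary cell is zero. To see this, note that the component has no batch. It also contains no high end of a cut pair, since the associated flow paths would have accounts in it. So all errors at its adjacent hubs belong to the remainder.

The flow $f_i$ does not enter or leave the set formed by the component and these hubs. The sum of the errors therefore equals the sum of $x_i-b_i$ over this set, which is an integer. Its absolute value is below 1, so it is zero.

Let $x''$ be $x'$ minus the debits at the accounts. Each account is debited at most 3 in absolute value, so $x''\ge0$ by Lemma 7(a) and (c).

Regard each $f_i(e)$ as a move charged to $\sigma_e$. Then $x''$ is obtained from b by moves alone. The total charge to a cell σ in category i is at most $5b_i(\sigma)$:

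| Moves | Bound on the charge | Reason |
|---|---|---|
| The flow $f_i$ | $b_i(\sigma)$ | (1) and the degree bound |
| Swaps and collections | $2b_i(\sigma)$ | Lemma 7(b) |
| Last steps of errors | $b_i(\sigma)$ | (2) |
| Other steps of errors | $b_i(\sigma)$ | Lemma 7(c), plus at most 1 for the remainder |

**Lemma 8.** *Every tuple can be assigned to a vertex within distance $O(D\log n)$ so that each vertex v receives $\lfloor x''_i(v)\rfloor$ or $\lceil x''_i(v)\rceil$ tuples of category i.*

**Proof:** Fix i and a nonempty vertex set U. Let $U_j$ consist of the vertices within $12Dj$ of U, and put $J=12\lceil\ln n\rceil+2$. We claim that $x''_i(U)\le b_i(U_J)$, where both sides denote sums over the set.

Put $t_j=b_i(U_J\setminus U_j)$. For $1\le j<J$, any move entering $U_j$ is charged to a cell of $U_{j+1}\setminus U_{j-1}$. If the claim fails, then

$$b_i(U_J)<x''_i(U_j)\le b_i(U_j)+5(t_{j-1}-t_{j+1}).$$

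Thus $t_{j+1}\le t_j<5(t_{j-1}-t_{j+1})$, which gives $t_{j+1}<\frac56t_{j-1}$. Since $t_0\le n$ and the $t_j$ are integers, this forces $t_{J-2}=0$ and $t_J<0$, a contradiction.

The totals of $x''_i$ and $b_i$ agree. By the claim and Hall's theorem, there is a fractional assignment of the tuples with loads $x''_i$ and distances at most $12DJ+D$. Integrality of bipartite flows gives the required rounding. ■

**Proof of Theorem 1:** Assign the tuples by Lemma 8. Each hub receives exactly its safe vector $x(h)$, and these tuples form one group.

Each cell has at most one outgoing link. By (4), a link leads to a cell at least twice as large. The links therefore form trees of depth at most $\log n$. For each tree, including single cells, form one group from all tuples assigned to it.

Suppose a tree contains P packets. If $P=0$, it is a single unmarked cell, and its histogram is $x(\sigma)$ or zero.

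Now let $P\ge1$. The tail of every link is a site or the head of another link. Hence every link lies on the route from a site to the root, and there are at most $P\log n$ links. Each account was opened together with its own packet or link, so the tree has at most $\lambda P$ accounts.

By Lemmas 7(a) and 1(a), the sum of $x'$ over the tree has $\varphi\ge\Gamma^2P$. Its norm is at most n, because the operations preserve the total over all cells. Debits and rounding affect only coordinates with an account, so they change this sum by at most $4\lambda P$ in $\ell_1$-norm. By Lemma 1(b), the histogram of the group has

$$\varphi\ge\Gamma^2P-\lambda(4\lambda P+1)\ge0.$$

All groups are therefore safe. Links have length at most 2D, so all groups have diameter $O(D\log n)$. Discard the empty groups and apply Lemma 2. The resulting partition is valid and has cost $(m\log n)^{O(m^2)}$. Every step other than the dynamic program takes polynomial time. ■

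### 4.5 The recursive model

**Proof of Theorem 2:** For a vector with sorted coordinates $r_1\ge\dots\ge r_m$, put $\psi=c(r_l+\dots+r_m)-r_1$. This function is a minimum of linear functions, so it is concave and superadditive. Every optimal group has $\psi\ge1/c_2$.

Put $L=c_1l+c_2$, and join tuples at distance at most 1. Each connected component is a union of optimal groups. If its hop diameter is below 4L, keep it as one group.

In every other component, choose a maximal set of centers at pairwise hop distances greater than $4L+1$. Each center has tuples at hop distances $0,2,\dots,2L$, and these belong to different optimal groups. Give each center the optimal groups meeting its 2L-hop ball. Give every other optimal group to a center within $4L+2$ hops of all its tuples. Every center then has $\psi\ge L/c_2=cl+1$.

Linear programming therefore finds a fractional assignment within $4L+2$ hops in which every center has $\psi\ge cl+1$. Sorting provides a separation oracle. By flow integrality, as in [4], round the assignment so that every category count and the total at each center change by less than 1.

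Then $r_1$ changes by less than 1. The sum $r_l+\dots+r_m$ equals the total minus the $l-1$ largest counts, so it changes by less than l. Hence $\psi>0$ at every center. The cost is $O(L)$, and Lemma 2 completes the proof. ■

## 5 Related Work

One line of work minimizes the number of suppressed entries. It includes results for k-anonymity [15], frequency-based l-diversity [21] and t-closeness [12, 13], as well as the hardness theorem of [19]. Our theorems concern diameter and make no claim about that objective.

A second line minimizes the largest radius. Constant factors are known for lower bounds on group size [1], for groups with pairwise different sensitive values [11], and for lower bounds on each category or exact proportions [17, 4]. For ranges of proportions, Bercea et al. [4] obtain a constant factor with an additive violation, and show that the natural linear program has a linear integrality gap. Goyal and Jaiswal [9] avoid violations in time exponential in the number of groups, which can be linear in n in anonymization.

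The closest earlier result is that of Dai, Makarychev and Vakilian [6]. For the k-median objective and any efficiently testable condition on histograms, they obtain an $O(\log k)$-approximation in time $n^{O(m)}$. Our dynamic program over net imports follows theirs. Theorem 3, which uses a fixed condition on at most 25 tuple types, shows that no equally general result holds for the largest diameter unless P = NP. Polynomial hardness was previously shown for fair k-median with an unbounded number of overlapping classes [3].

Several other ideas are borrowed. Lemma 3 combines ball growing, as in [2], with the absorption of leftover points used in tilings of amenable groups [7]. Lemma 8 is a discrete relative of the connection between bounded flows and bounded transport distance [18]. Accumulating fractional quantities along a Hamiltonian order appears in [11].

## 6 Conclusion and future work

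For one sensitive attribute with a fixed number of categories, entropy (l, α)-diversity can be enforced exactly in polynomial time while the largest group diameter stays within a polylogarithmic factor of the optimum. The recursive model admits a constant factor for fixed rational c and fixed l. For the entropy model, a second sensitive attribute rules out any subpolynomial ratio unless P = NP.

The entropy algorithm is a theoretical result. Its constants are large, and we have not evaluated it experimentally. It remains open whether a constant factor is possible for fixed m, and whether a polylogarithmic factor can be reached in polynomial time when m is part of the input.
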